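# A LIOUVILLE THEOREM FOR QUADRATIC OPERATORS, AND SEMILOCAL CONVERGENCE UNDER A BOUNDED INVERSE DERIVATIVE AND A LIPSCHITZ SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilocal criteria for third-order methods use a bound $L$ for $F''$ and a Lipschitz constant $M$ for $F''$. We show that, in real Banach spaces, a bound for the inverse derivative can take over the role of $L$. If $\|F'(x)^{-1}F'(x_0)\|\le\beta$ on a ball of radius $R$ about $x_0$, the midpoint method converges cubically under a criterion involving only $\beta$, $M$, $R$ and the first Newton step. The proof also shows that a quadratic operator with a globally bounded inverse derivative is affine.

Next suppose that $\|F'(x)^{-1}\|\le\beta$ on the ball of radius $5\beta\|F(x_0)\|$ and that each $F''(x)$ is compact, as in finite dimensions. Put $h=\beta^2L\|F(x_0)\|$. In a Hilbert space, a damped power series method then reaches its cubic phase in $O(1+\sqrt{\beta^3M}\,\|F(x_0)\|)$ steps, whatever the value of $L$. A step takes one factorization and $O(\log(2+h))$ linear solves. Other norms cost one more logarithmic factor. The standard bound for the damped Newton method is $O(h)$ steps.

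**MSC 2020.** 65J15, 65H10, 47J25, 47H60.

**Keywords.** Midpoint method, semilocal convergence, Mysovskikh theorem, quadratic operator, Banach space.

## 1. INTRODUCTION

This paper deals with the iterative solution of an equation

$$F(x)=0,\tag{1.1}$$

where $F$ maps an open convex subset $D$ of a real Banach space $X$ into a real Banach space $Y$ and has two Fréchet derivatives. We write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$. Our starting point is the midpoint method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\Big(\frac{x_n+y_n}{2}\Big)^{-1}F(x_n).\tag{1.2}$$

Its semilocal theory [1, 2] is built on the following conditions, required for all $x,y\in D$.

- $(C_1)$ $F'(x_0)$ has a bounded inverse.
- $(C_2)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.
- $(C_3)$ $\|F'(x_0)^{-1}F''(x)\|\le L$.
- $(C_4)$ $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le M\|x-y\|$.

A typical criterion, recalled in [2], is

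$$\eta\sqrt{L^2+\tfrac76M}\le\tfrac12.\tag{1.3}$$

Much work has gone into reducing the influence of $L$. For Halley's method it is enough to impose $(C_3)$ at $x_0$; see [9]. For Newton's method, a center-Lipschitz constant $L_0$ of $F'(x_0)^{-1}F'$ with $L_0\eta\le3-2\sqrt2$ suffices [6]. Argyros and Khattri [2] observed that one task of $(C_3)$ is to bound $\|F'(x)^{-1}F'(x_0)\|$, and they gave this task to $L_0$. All these criteria assume, directly or through $L_0$, a bound for $\|F'(x_0)^{-1}F''(x_0)\|$.

The observation in [2] suggests assuming the bound for the inverse itself:

- $(C_\beta)$ $F'(x)$ is invertible and $\|F'(x)^{-1}F'(x_0)\|\le\beta$.

Hypotheses of this kind go back to Mysovskikh [10], but his theorem needs $L$ again. With the unnormalized bounds $\|F'(x)^{-1}\|\le\beta$ and $\|F''(x)\|\le L$, his criterion is $h=\beta^2L\|F(x_0)\|<2$. For large $h$, the damped Newton method takes $O(h)$ steps to reach its quadratic phase [11]. We ask whether $L$ is needed at all once $\beta$ and $M$ are known.

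On the real line it is not. There $F'$ has constant sign, and the Landau–Glaeser inequality [7] bounds $F''$ in terms of $F'$ and $M$. A similar use of positivity gives Newton-type methods for convex minimization whose rates are governed by $M$ [5]; see [15] for monotone operators. Invertibility alone provides no positivity. If $J$ is the rotation of the plane through a right angle, then

$$t\mapsto I+\kappa tJ$$

has inverse of norm at most one and second derivative zero, while its first derivative has the arbitrarily large norm $\kappa$. A proof must therefore use the fact that $F'$ is a derivative. We use it through the exactness of the midpoint rule for quadratic operators, and obtain the following results.

1. A quadratic operator between real Banach spaces whose derivative has a globally bounded inverse is affine (Corollary 2.3).

2. Under $(C_1)$, $(C_2)$, $(C_4)$ and $(C_\beta)$ on $\overline U(x_0,R)$, method (1.2) converges cubically if
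$$\eta\le c(\beta)\min\{R,M^{-1/2}\}\tag{1.4}$$
(Theorem 3.2). This is best possible apart from the explicit factor $c(\beta)$.

3. For a quadratic operator with compact second derivative on a real Hilbert space, a bound for the inverse derivative on a *real* ball gives Cauchy estimates for the inverse power series. They do not involve the size of the second derivative. In other norms, the initial coefficients satisfy the same estimates with a logarithmic loss (Theorem 2.5).

4. Suppose that $F''(x)$ is compact and that the unnormalized bounds $\beta$, $L$, $M$ hold on $\overline U(x_0,5\beta\|F(x_0)\|)$. If $X$ is a Hilbert space, a power series method needs at most
$$256\max\{1,\sqrt{\beta^3M}\,\|F(x_0)\|\}\tag{1.5}$$
damped steps, each with one factorization and $O(\log(2+h))$ linear solves. In other spaces, (1.5) is multiplied by $O(\log(2+h))$ (Theorem 3.3).

For quadratic systems satisfying these hypotheses, the last result reduces the bound on the number of linear solves from order $h$ to order $\log h$ in the Euclidean norm, and $\log^2h$ in any norm. No constant depends on the dimension, and no monotonicity is assumed.

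Section 2 contains the estimates for quadratic operators, Section 3 the convergence theorems, and Section 4 examples.

## 2. MAJORIZING ESTIMATES FOR QUADRATIC OPERATORS

Let $A:X\to Y$ be bounded and linear, and let $B:X\times X\to Y$ be bounded, bilinear and symmetric. Put

$$q(x)=Ax+\tfrac12B(x,x),\qquad q'(x)=A+B(x,\cdot).$$

We call $q$ *$(b,r)$-regular* if $q'(y)$ is invertible and $\|q'(y)^{-1}\|\le b$ whenever $\|y\|\le r$. The symmetry of $B$ gives the midpoint identity

$$q(x)-q(p)=q'\Big(\frac{x+p}{2}\Big)(x-p).\tag{2.1}$$

Our first lemma writes a value of the vector field $y\mapsto q'(y)^{-1}u$ as the mean of two other values.

**Lemma 2.1.** *Let $q$ be $(b,r)$-regular. Suppose that $\|u\|\le1$, $t>0$ and $\|y\|+2tb<r$, and put $w=q'(y)^{-1}u$. Then there are $z,y_+,y_-\in X$ such that*

$$q'(y_\pm)^{-1}u=w\pm z,\qquad\|z\|\le b,\qquad\|y_\pm\|\le\|y\|+\tfrac12tb,\tag{2.2}$$

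*and*

$$B(z,z)=B(w,w)+\frac2t\,q'(y)z.\tag{2.3}$$

*Proof.* Let $x_\pm=y\pm tw$. Then

$$q(x_\pm)=q(y)\pm tu+\tfrac12t^2B(w,w).$$

On $\overline U(0,r)$, the field $x\mapsto-t\,q'(x)^{-1}u$ is Lipschitz and has norm at most $tb$. Since $\|x_+\|+tb<r$, its integral curve from $x_+$ exists up to time one and stays in the ball. Along this curve, $q$ has derivative $-tu$. The endpoint $p$ therefore satisfies

$$q(p)=q(y)+\tfrac12t^2B(w,w),\qquad q(x_\pm)-q(p)=\pm tu.\tag{2.4}$$

Set $z=(y-p)/t$ and $y_\pm=(x_\pm+p)/2$. The points $y_\pm$ lie in the ball, and $x_\pm-p=\pm t(w\pm z)$. By (2.1) and (2.4), $q'(y_\pm)(w\pm z)=u$. Hence $\|w\pm z\|\le b$, and so $\|z\|\le b$. The last bound in (2.2) follows from

$$y_\pm=y\pm\tfrac t2(w\mp z).$$

Expanding $q(p)=q(y-tz)$ in the first equation of (2.4) gives (2.3). □

For large $t$, the mean of $B(w+z,w+z)$ and $B(w-z,w-z)$ is close to $2B(w,w)$. The field is bounded, so this doubling can occur only a limited number of times. That restricts the size of the ball.

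**Theorem 2.2.** *Let $Y=X$ and $A=I$, and let $q$ be $(b,r)$-regular. Then*

$$r\|B\|\le\Lambda(b):=4(1+4b^2)^{\lceil\log_2(4b^2)\rceil}.\tag{2.5}$$

*Proof.* Write $K=\|B\|$, $P=1+4b^2$ and $n=\lceil\log_2(4b^2)\rceil$, noting that $b\ge1$. Assume that $Kr>4P^n$, and fix a unit vector $u$. We construct $y_0=0,y_1,\dots,y_n$ with

$$1+K\|y_k\|\le P^k.\tag{2.6}$$

Put $w_k=q'(y_k)^{-1}u$ and $a_k=\|B(w_k,w_k)\|$.

Given $y_k$ with $k<n$, take $t=8bP^k/K$. Then

$$K(\|y_k\|+2tb)<(1+16b^2)P^k<4P^{k+1}<Kr,$$

so Lemma 2.1 applies at $y_k$. Both resulting points satisfy

$$1+K\|y_\pm\|\le P^k+4b^2P^k=P^{k+1}.$$

By (2.3),

$$\tfrac12\big[B(w_k+z,w_k+z)+B(w_k-z,w_k-z)\big]=2B(w_k,w_k)+\frac2t\,q'(y_k)z.$$

By (2.6), the last term has norm at most $2P^kb/t=K/4$. We can therefore choose $y_{k+1}\in\{y_+,y_-\}$ so that $a_{k+1}\ge2a_k-K/4$.

It follows that $a_n-K/4\ge2^n(a_0-K/4)$. Since $a_n\le Kb^2$ and $2^n\ge4b^2$,

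$$\|B(u,u)\|=a_0\le\frac K4+2^{-n}K\Big(b^2-\frac14\Big)\le\frac K2-\frac K{2^{n+2}}.$$

This holds for every unit vector $u$. On the other hand, the identity

$$4B(x,y)=B(x+y,x+y)-B(x-y,x-y)$$

gives $K\le2\sup_{\|u\|=1}\|B(u,u)\|$, a contradiction. □

**Corollary 2.3.** *If $q'(x)$ is invertible for every $x\in X$ and $\sup_x\|q'(x)^{-1}\|<\infty$, then $B=0$.*

*Proof.* The operator $A^{-1}q$ is $(b,r)$-regular for one $b$ and every $r$. Let $r\to\infty$ in (2.5). □

Without the normalization $A=I$, the numbers $b$ and $r$ bound neither $\|B\|$ nor $\|A^{-1}B\|$; see Example 4.2. We shall see that they still control the inverse of $q$.

For $u\in Y$, define $z_k=z_k(u)$ by

$$Az_1=u,\qquad Az_k=-\frac12\sum_{i=1}^{k-1}B(z_i,z_{k-i})\quad(k\ge2).\tag{2.7}$$

Then $\sum_{k\ge1}z_k\zeta^k$ is the unique formal power series without constant term that solves $q(z)=\zeta u$. Also $z_k(\lambda u)=\lambda^kz_k(u)$. We compare this series with rational functions having real poles.

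**Lemma 2.4.** *Let $N\ge2$ and $w_1,\dots,w_N\in X$. For $1\le j\le N$ put*

$$t_j=\frac jN-\frac12,\qquad g_j(s)=\frac{s}{1-st_j},\qquad y_j=\sum_{i\ne j}\frac{w_i}{j-i},\tag{2.8}$$

*and let $Z(s)=N^{-1}\sum_jg_j(s)w_j$.*

(a) *For real $s$ with $|s|<2$,*

$$q(Z(s))=\frac1N\sum_jg_j(s)\,q'(y_j)w_j+\frac1{2N^2}\sum_jg_j(s)^2B(w_j,w_j).\tag{2.9}$$

(b) *Let $g$ be a convex combination of the $g_j$. There is a holomorphic function $\varphi$ on $|\zeta|<1/3$, with real Taylor coefficients, such that*

$$\varphi(0)=0,\qquad g(\varphi(\zeta))=\zeta,\qquad|g_j(\varphi(\zeta))|\le\tfrac23\quad(1\le j\le N).$$

*In particular, the $k$th Taylor coefficient of $g_j\circ\varphi$ has modulus at most $2\cdot3^{k-1}$.*

*Proof.* For $i\ne j$ we have $g_ig_j=N(g_j-g_i)/(j-i)$. The symmetry of $B$ then gives

$$\frac1{2N^2}\sum_{i\ne j}g_ig_jB(w_i,w_j)=\frac1N\sum_jg_jB(y_j,w_j).$$

Adding $AZ(s)$ and the diagonal terms proves (a).

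For complex $s$ with $|s|\le1/2$, we have $|g_j(s)|\le2/3$ and $|g_j(s)-s|\le1/6$. Hence $|g(s)-s|\le1/6$. If $|\zeta|<1/3$, Rouché's theorem shows that $g(s)=\zeta$ has exactly one root $\varphi(\zeta)$ in $|s|<1/2$, and this root is simple. It depends holomorphically on $\zeta$, and by uniqueness it is real for real $\zeta$. Cauchy's inequality gives the bound for the coefficients. □

We call $B$ *compact* if it maps bounded subsets of $X\times X$ to relatively compact sets. Two classical results will be used.

- Schauder's theorem [13]: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its range is relatively compact.
- Hilbert's inequality [8]: the $N\times N$ matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has Euclidean operator norm at most $\pi$.

Applying the second result to each coordinate, we obtain, when $X$ is a Hilbert space,

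$$\sum_j\|y_j\|^2\le\pi^2\sum_j\|w_j\|^2.\tag{2.10}$$

**Theorem 2.5.** *Let $q$ be $(b,r)$-regular, let $B$ be compact, and let $u\in Y$.*

(a) *If $X$ is a Hilbert space and $\omega(u)=\sup_{\|y\|\le r}\|q'(y)^{-1}u\|$, then*

$$\|z_k(u)\|\le2\omega(u)\Big(\frac{6\pi\,\omega(u)}r\Big)^{k-1}\qquad(k\ge1).\tag{2.11}$$

(b) *If $X$ is any Banach space and $m\ge2$ is an integer with $2^m\ge br\|B\|$, then*

$$\|z_k(u)\|\le3b\|u\|\Big(\frac{24\,m\,b\|u\|}r\Big)^{k-1}\qquad(1\le k\le m).\tag{2.12}$$

*Proof.* Both estimates are homogeneous in $u$, so we may assume $u\ne0$ and fix its size.

(a) Assume that $\omega(u)=\omega:=r/\pi$. Let $\chi(y)=\max\{0,1-\|y\|^2/r^2\}$ and fix $N$. With $y_j$ as in (2.8), define a map $(w_j)\mapsto(w_j')$ by

$$w_j'=\chi(y_j)\,q'(y_j)^{-1}u,$$

where $w_j'=0$ if $\|y_j\|\ge r$. It is continuous and maps $\overline U(0,\omega)^N$ into itself. Its range is relatively compact, because

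$$w_j'=A^{-1}\big[\chi(y_j)u-B(y_j,w_j')\big].$$

Take a fixed point, and write $\chi_j=\chi(y_j)$ and $\mu=N^{-1}\sum_j\chi_j$. Then $q'(y_j)w_j=\chi_ju$ and $\|w_j\|\le\chi_j\omega$. By (2.10),

$$\mu\ge1-\frac1{Nr^2}\sum_j\|y_j\|^2\ge1-\frac1N\sum_j\chi_j^2\ge1-\mu.$$

Thus $\mu\ge1/2$.

Apply Lemma 2.4(b) to $g=(N\mu)^{-1}\sum_j\chi_jg_j$, and put

$$W_N(\zeta)=Z(\varphi(\zeta/\mu))=\sum_{k\ge1}z_{k,N}\zeta^k.$$

Since $N^{-1}\sum_j\|w_j\|\le\mu\omega$,

$$\|z_{k,N}\|\le2\cdot3^{k-1}\mu^{-k}\cdot\mu\omega\le2\omega\,6^{k-1}.\tag{2.13}$$

Identity (2.9) becomes

$$q(W_N(\zeta))=\zeta u+\frac1{2N^2}\sum_jg_j(\varphi(\zeta/\mu))^2B(w_j,w_j).$$

The scalar functions in the last sum are holomorphic and bounded by one on $|\zeta|<1/6$. Hence the $k$th coefficient of the last term has norm at most $6^k\|B\|\omega^2/(2N)$. The $z_{k,N}$ therefore satisfy (2.7) up to errors that tend to zero, for each fixed $k$, as $N\to\infty$. Induction on $k$ gives $z_{k,N}\to z_k(u)$, and (2.11) follows from (2.13).

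(b) Here $N$ stays finite, and we cancel the last term of (2.9) through order $m$. Put $N=m\,8^m$ and $\omega=r/(7m)$, and assume that

$$b\|u\|=\frac r{8m}=\frac78\,\omega.$$

Divide the indices into residue classes modulo $8^m$. Each class gives $m$ nodes $t_j$ with spacing $1/m$. Let $p_j$ be the Lagrange basis polynomial of $t_j$ within its class. Put $d_{ij}=p_j'(t_i)$ if $i$ and $j$ lie in the same class, and $d_{ij}=0$ otherwise. Then

$$p'(t_i)=\sum_jd_{ij}\,p(t_j)\qquad(\deg p<m).\tag{2.14}$$

To estimate these weights, let $t_i$ and $t_j$ occupy positions $a,c\in\{0,\dots,m-1\}$ in one class. For $a\ne c$,

$$|d_{ij}|=\frac m{|a-c|}\binom{m-1}c\Big/\binom{m-1}a\le m\,2^{m-1}.$$

Also $|d_{jj}|\le m(m-1)\le m\,2^{m-1}$. Hence $\sum_i|d_{ij}|\le m^22^{m-1}\le4^m$.

The coefficient of $s^k$ in $g_i$ is $t_i^{k-1}$, and in $g_i^2$ it is the derivative of $t^{k-1}$ at $t_i$. So (2.14) gives $g_i^2=\sum_jd_{ij}g_j+O(s^{m+1})$. Set

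$$e_j=\frac1{2N}\sum_id_{ij}B(w_i,w_i).$$

Then (2.9) reads

$$q(Z(s))=\frac1N\sum_jg_j(s)\big[q'(y_j)w_j+e_j\big]+O(s^{m+1}).\tag{2.15}$$

If all $\|w_i\|\le\omega$, then

$$\|y_j\|\le2(1+\ln N)\,\omega\le7m\omega=r,\qquad b\|e_j\|\le\frac{4^mb\|B\|\omega^2}{2m\,8^m}\le\frac\omega{14}.$$

Since $\frac78+\frac1{14}<1$, the formula

$$w_j'=q'(y_j)^{-1}(u-e_j)$$

defines a continuous map of $\overline U(0,\omega)^N$ into itself. Its range is relatively compact, because $w_j'=A^{-1}[u-e_j-B(y_j,w_j')]$.

At a fixed point, every bracket in (2.15) equals $u$. Apply Lemma 2.4(b) to $g=N^{-1}\sum_jg_j$. Then

$$q(Z(\varphi(\zeta)))=\zeta u+O(\zeta^{m+1}),$$

so the first $m$ coefficients of $Z\circ\varphi$ are exactly $z_1(u),\dots,z_m(u)$. For $k\le m$ this gives

$$\|z_k(u)\|\le2\omega\,3^{k-1}\le3b\|u\|\,3^{k-1},$$

which is (2.12) for the chosen size of $u$. □

Compactness also makes the constant in Theorem 2.2 polynomial in $b$.

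**Corollary 2.6.** *If $B$ is compact, Theorem 2.2 holds with $\Lambda(b)=5760\,b^2\log_2(2b)$. If in addition $X$ is a Hilbert space, it holds with $\Lambda(b)=48\pi b^2$.*

*Proof.* Since $A=I$, we have $z_2(u)=-\frac12B(u,u)$, and so $\|B\|\le4\sup_{\|u\|=1}\|z_2(u)\|$. The Hilbert case follows from (2.11).

In general, put $T=br\|B\|$. We may assume that $T>4$. With $m=\lceil\log_2T\rceil$, estimate (2.12) gives $r\|B\|\le288\,mb^2$. Since $m\le1+\log_2T\le2\sqrt T$, this implies $\sqrt T\le576\,b^3$. Therefore $m\le20\log_2(2b)$, which proves the claim. □

**Remark 2.7.**

1. For an operator that is regular on a complex ball, bounds such as (2.11) follow from Cauchy's formula. Theorem 2.5 assumes nothing at nonreal points, and the complexified derivative may be singular arbitrarily close to the origin (Example 4.2).

2. Identity (2.1) is the basis of the short proof of Wang's theorem on the quadratic case of the Jacobian problem; see [3]. The partial fraction computation in Lemma 2.4(a) is a vector form of the one familiar from Stieltjes' electrostatic treatment of zeros of polynomials [14, §6.7]. Series solutions of quadratic operator equations go back at least to Rall [12], whose convergence condition involves the norm of $B$.

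## 3. SEMILOCAL CONVERGENCE

Consider the following conditions on a closed ball contained in $D$.

- $(H_1)$ $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le\beta$.
- $(H_2)$ $\|F''(x)-F''(y)\|\le M\|x-y\|$.

Conditions $(C_\beta)$ and $(C_4)$ say that $F'(x_0)^{-1}F$ satisfies $(H_1)$ and $(H_2)$. When $M=0$, we read $M^{-1/2}$ as $\infty$.

**Lemma 3.1.** *Let $(H_1)$ and $(H_2)$ hold on $\overline U(x,r)$, where $\beta Mr^2\le1$. Then*

$$q(s)=F'(x)s+\tfrac12F''(x)(s,s)$$

*is $(2\beta,r)$-regular. Moreover, for $p,p'\in\overline U(x,r)$,*

$$\Big\|F(p')-F(p)-F'\Big(\frac{p+p'}2\Big)(p'-p)\Big\|\le\frac M{24}\|p'-p\|^3.\tag{3.1}$$

*Proof.* For $\|s\|\le r$,

$$\|F'(x+s)-q'(s)\|\le\tfrac12Mr^2\le\frac1{2\beta}.$$

The Banach lemma gives the first assertion. With $c=(p+p')/2$ and $v=(p'-p)/2$, the vector in (3.1) equals

$$\int_0^1(1-\tau)\big[F''(c+\tau v)-F''(c-\tau v)\big](v,v)\,d\tau.$$

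Its norm is at most $M\|v\|^3/3$. □

We can now prove convergence of the midpoint method without $(C_3)$ and without a center-Lipschitz condition. Below, $\Lambda$ is the function in (2.5). If $F''(x_0)$ is compact, it may be replaced by the appropriate function from Corollary 2.6.

**Theorem 3.2.** *Suppose that $(C_1)$ and $(C_2)$ hold, and that $(C_4)$ and $(C_\beta)$ hold on $\overline U(x_0,R)\subset D$. Put*

$$r=\min\{R,(\beta M)^{-1/2}\},\qquad\ell=\frac{1+\Lambda(2\beta)}r.$$

*Then*

$$\|F'(x_0)^{-1}F''(x)\|\le\ell\qquad\text{for }x\in\overline U(x_0,r).\tag{3.2}$$

*If in addition*

$$\ell\eta\le\tfrac16,\tag{3.3}$$

*then method (1.2) is well defined, stays in $\overline U(x_0,2\eta)$, and converges to a solution $x^\star$ of (1.1). With $\theta=\frac32\ell\eta\le\frac14$,*

$$\|x_n-x^\star\|\le2\eta\,\theta^{3^n-1}.\tag{3.4}$$

*There is no other solution in $\overline U(x_0,r)$.*

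*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ does not change the iterates, so assume that $F'(x_0)=I$. Lemma 3.1 and Theorem 2.2 give $\|F''(x_0)\|\le\Lambda(2\beta)/r$. Since $\beta\ge1$, we have $Mr\le1/r$, and (3.2) follows. We also have $M\le\ell^2$.

Now assume (3.3). Then $2\eta<r$. On $\overline U(x_0,2\eta)$ we have $\|F'(x)-I\|\le1/3$, and hence $\|F'(x)^{-1}\|\le3/2$. We show by induction that

$$\rho_n:=\|F(x_n)\|\le\eta\,\theta^{3^n-1},\qquad\|x_n-x_0\|\le\frac32\sum_{k<n}\rho_k.\tag{3.5}$$

This is clear for $n=0$.

Suppose that (3.5) holds through index $n$. Then

$$\frac32\sum_{k\le n}\rho_k\le\frac32\,\eta\sum_{k\ge0}16^{-k}\le2\eta.$$

The Newton step $d=y_n-x_n$ has norm at most $\frac32\rho_n$, so $y_n$ and $c=x_n+d/2$ lie in $\overline U(x_0,2\eta)$. Thus $s=x_{n+1}-x_n$ is defined, $\|s\|\le\frac32\rho_n$, and $x_{n+1}$ lies in the same ball. From

$$s-d=F'(c)^{-1}\big[F'(x_n)-F'(c)\big]d$$

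we obtain $\|s-d\|\le\frac34\ell\|d\|^2$.

Since $F(x_n)=-F'(c)s$,

$$F(x_{n+1})=\big[F(x_n+s)-F(x_n)-F'(x_n+\tfrac s2)s\big]+\big[F'(x_n+\tfrac s2)-F'(c)\big]s.$$

By (3.1) and (3.2),

$$\rho_{n+1}\le\frac M{24}\|s\|^3+\frac\ell2\|s-d\|\,\|s\|\le\Big(\frac9{64}+\frac{81}{64}\Big)\ell^2\rho_n^3\le\Big(\frac{3\ell}2\Big)^2\rho_n^3.$$

This completes the induction. Summing the step lengths gives convergence and (3.4), and $F(x^\star)=0$ by continuity.

Finally, let $p\ne p'$ be solutions in $\overline U(x_0,r)$. By (3.1) and $(C_\beta)$,

$$1\le\frac{\beta M}{24}\|p'-p\|^2\le\frac16,$$

which is impossible. □

The constant in $(C_\beta)$ can be large even when $F'(x)^{-1}$ is uniformly small. We next work with $(H_1)$ itself and allow the initial residual to be large.

Fix an integer $m\ge2$ and a number $\delta>0$. Unless $F(x_n)=0$, in which case we stop, put

$$u_n=-\min\Big\{1,\frac{\delta}{\beta\|F(x_n)\|}\Big\}F(x_n),\qquad x_{n+1}=x_n+\sum_{k=1}^mz_k(u_n).\tag{3.6}$$

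Here the $z_k$ are computed from (2.7) with $A=F'(x_n)$ and $B=F''(x_n)$. We call the step *damped* if $\beta\|F(x_n)\|>\delta$.

A step requires $m$ linear solves with the single operator $F'(x_n)$ and fewer than $m^2$ values of the bilinear map $F''(x_n)$. For $m=2$, the undamped step is Chebyshev's method. In general, (3.6) applies the series continuation of Cochelin [4] to the quadratic Taylor polynomial. Our contribution is the following guarantee for it.

**Theorem 3.3.** *Let $\sigma=\beta\|F(x_0)\|>0$, and let $r>0$ satisfy $\beta Mr^2\le1$. Suppose that, on $\overline U(x_0,4\sigma+r)\subset D$, conditions $(H_1)$ and $(H_2)$ hold, each $F''(x)$ is compact, and $\|F''(x)\|\le L$. Choose an integer $m\ge2$ with $2^m\ge2\beta Lr$, and put*

$$\nu=\begin{cases}1&\text{if }X\text{ is a Hilbert space},\\ m&\text{otherwise},\end{cases}\qquad\delta=\frac r{192\,\nu}.$$

*Then (3.6) is well defined, stays in $\overline U(x_0,4\sigma)$, and converges to a solution $x^\star$ of (1.1). The damped steps come first, and there are at most*

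$$256\,\nu\,\sigma/r\tag{3.7}$$

*of them. With $\sigma_n=\beta\|F(x_n)\|$, every undamped step satisfies*

$$\sigma_{n+1}\le\frac{\sigma_n^3}{4\delta^2},\tag{3.8}$$

*and $\|x_n-x^\star\|\le4\sigma_n$ for all $n$.*

*Proof.* Suppose that $x_n\in\overline U(x_0,4\sigma)$. Let $q$ be the quadratic operator of Lemma 3.1 at $x_n$, so that $q$ is $(2\beta,r)$-regular. Write

$$\varepsilon=\beta\|u_n\|=\min\{\sigma_n,\delta\},\qquad\vartheta=\frac{48\nu\varepsilon}r=\frac\varepsilon{4\delta}\le\frac14.$$

Condition $(H_1)$ gives $\|z_1\|\le\varepsilon$. Since $6\pi<24$, the applicable part of Theorem 2.5 gives

$$\|z_k\|\le6\varepsilon\vartheta^{k-1}\qquad(1\le k\le m).$$

Hence the step $s=\sum_{k\le m}z_k$ satisfies

$$\|s\|\le\varepsilon+\frac{6\varepsilon\vartheta}{1-\vartheta}\le3\varepsilon\le r.\tag{3.9}$$

By (2.7),

$$q(s)-u_n=\frac12\sum_{\substack{i,j\le m\\ i+j>m}}B(z_i,z_j).$$

At most $m$ pairs have any given value of $i+j$. Therefore

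$$\beta\|q(s)-u_n\|\le18\,m\beta L\varepsilon^2\,\frac{\vartheta^{m-1}}{1-\vartheta}\le\frac m{2\nu}\,\beta Lr\,\vartheta^m\varepsilon\le\frac m{2^{m+2}}\Big(\frac\varepsilon\delta\Big)^m\varepsilon\le\frac{\varepsilon^3}{8\delta^2}.$$

Taylor's formula and (3.9) give

$$\beta\|F(x_n+s)-F(x_n)-q(s)\|\le\frac{\beta M}6(3\varepsilon)^3\le\frac{9\varepsilon^3}{2r^2}\le\frac{\varepsilon^3}{8\delta^2}.$$

Since $\beta\|F(x_n)+u_n\|=\sigma_n-\varepsilon$, we conclude that

$$\sigma_{n+1}\le\sigma_n-\varepsilon+\frac{\varepsilon^3}{4\delta^2}\le\sigma_n-\frac34\varepsilon.\tag{3.10}$$

Estimates (3.9) and (3.10) imply

$$\|x_{n+1}-x_n\|\le4(\sigma_n-\sigma_{n+1}).\tag{3.11}$$

By induction, $\|x_n-x_0\|\le4(\sigma-\sigma_n)$, so the argument applies at every step.

A damped step lowers $\sigma_n$ by at least $3\delta/4$, which proves (3.7). For an undamped step, $\varepsilon=\sigma_n$, and (3.10) becomes (3.8). Thus $\sigma_n$ decreases to zero. Summing (3.11) gives convergence to a solution and the error bound. □

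**Remark 3.4.**

1. Taking $r=\min\{\sigma,(\beta M)^{-1/2}\}$ gives (1.5). With this choice, $m=\lceil\log_2(4+2h)\rceil$ is admissible.

2. No step is damped if $\sigma\le r/(192\nu)$. In a Hilbert space this is a criterion of Mysovskikh type that does not contain $L$. The value of $L$ only determines how many terms of the series are used.

3. The estimates above do not use Theorem 3.2 of [2], whose criterion needs a correction. For $L=L_0=1$ and $M=0$, put $\gamma=t/(2-t)$ and $\alpha=\gamma^2/(1-\gamma)$. The three functions (2.4)–(2.6) of [2] then equal
$$\gamma^2+\gamma-1,\qquad\gamma(\alpha+2\gamma-1),\qquad\gamma^2+2\gamma(1+\alpha)-1.$$
They are negative on $(0,1/2]$. That criterion therefore admits some $\eta>1/2$, although $x-x^2/2-\eta$ then has no real zero.

4. Our constants are large. When a good bound for $F''(x_0)$ is available, it should be used in place of (3.2). We do not claim that (1.5) is optimal among all methods. We leave open whether compactness can be removed from Theorems 2.5 and 3.3, and whether (1.2) itself has an $L$-free criterion under the unnormalized conditions $(H_1)$ and $(H_2)$.

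## 4. EXAMPLES

**Example 4.1.** Criterion (1.4) has the correct form. Let $F(x)=2x-\sin x$ on $\mathbb R$ and $x_0=2\pi$. Then $\beta=M=1$ and $\eta=4\pi$, with $R$ arbitrary. Method (1.2) gives $y_0=-2\pi$, midpoint $0$ and $x_1=-2\pi$. Since $F$ is odd, the iteration cycles. Rescaling gives such a cycle for every $M>0$, with $\beta=1$ and $\eta=4\pi M^{-1/2}$. The function $F(x)=x-\eta$, with $x_0=0$, shows that $\eta\le R$ is necessary for a solution in the ball.

The bound for the third derivative cannot be exchanged for a bound on the fourth. For $\kappa>0$, the polynomial

$$F(x)=x+\kappa x^2+\kappa^2x^3$$

has $F'(0)=1$, $F'\ge2/3$ and $F^{(4)}=0$, while $F''(0)=2\kappa$. Here $M=6\kappa^2$, so the order $\sqrt M$ in (3.2) is attained. In particular, Corollary 2.3 has no analogue for cubic operators.

**Example 4.2.** Let $X=Y=\mathbb R\times\mathbb C$, regarded as Euclidean $\mathbb R^3$. For $\kappa\ge1$ define

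$$F(t,v)=\Big(\kappa t-\tfrac1{25},\ (1+i\kappa t)v-\tfrac1{25}\Big),\qquad x_0=0.$$

Then

$$F'(t,v)^{-1}(a,c)=\Big(\frac a\kappa,\ \frac{c-iva}{1+i\kappa t}\Big).$$

On the unit ball, $(H_1)$ and $(H_2)$ hold with $\beta=2$ and $M=0$, whereas

$$\|F''\|=\|F'(0)^{-1}F''\|=\kappa.$$

The complexified derivative is singular at $t=\pm i/\kappa$. Since $\eta\ge1/25$, the earlier criteria quoted in Section 1 all fail for large $\kappa$, and $h$ grows in proportion to $\kappa$.

Theorem 3.3 applies with $r=1/2$ and $\sigma=2\sqrt2/25$. For every $\kappa$ it guarantees at most $57$ damped steps, each with $\max\{2,\lceil\log_2(2\kappa)\rceil\}$ linear solves.

**Example 4.3.** Let $X=Y=C[0,1]$ and $G(s,t)=\min\{s,t\}(1-\max\{s,t\})$. For $\lambda>0$ and nonzero $f\in X$, consider the Hammerstein operator

$$F(x)(s)=x(s)+\lambda\int_0^1G(s,t)x(t)^3\,dt-f(s),\qquad x_0=0.$$

Each $F''(x)$ is compact by the Arzelà–Ascoli theorem. Since $\max_s\int_0^1G(s,t)\,dt=1/8$, we may take $M=3\lambda/4$, and $\|F''(x)\|\le M\|x\|$.

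If $F'(x)w=g$, then $p=g-w$ satisfies

$$p''=3\lambda x^2(p-g),\qquad p(0)=p(1)=0.$$

The maximum principle gives $\|p\|\le\|g\|$, and hence $\|w\|\le2\|g\|$. By the Fredholm alternative, $(H_1)$ holds on all of $X$ with $\beta=2$.

Put $a=\sqrt\lambda\,\|f\|$. On $\overline U(0,5\sigma)$ these constants give

$$h=30a^2,\qquad\sqrt{\beta^3M}\,\|F(0)\|=\sqrt6\,a.$$

For large $a$, the damped Newton bound is therefore $O(a^2)$ linear solves. Theorem 3.3 reaches the cubic phase with $O(a\log a)$ factorizations and $O(a\log^2a)$ linear solves.

## REFERENCES

[1] I.K. Argyros, D. Chen, *The midpoint method for solving nonlinear operator equations in Banach space*, Appl. Math. Lett., **5** (1992), 7–9.

[2] I.K. Argyros, S.K. Khattri, *An improved semilocal convergence analysis for the midpoint method*, J. Numer. Anal. Approx. Theory, **45** (2016) no. 2, 109–127.

[3] H. Bass, E.H. Connell, D. Wright, *The Jacobian conjecture: reduction of degree and formal expansion of the inverse*, Bull. Amer. Math. Soc., **7** (1982), 287–330.

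[4] B. Cochelin, *A path-following technique via an asymptotic-numerical method*, Computers & Structures, **53** (1994), 1181–1192.

[5] N. Doikov, K. Mishchenko, Yu. Nesterov, *Super-universal regularized Newton method*, SIAM J. Optim., **34** (2024), 27–56.

[6] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543, 2015.

[7] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, **13** (1963), 203–210.

[8] G.H. Hardy, J.E. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[9] Y. Ling, X. Xu, *Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle*, arXiv:1212.0719, 2012.

[10] I.P. Mysovskikh, *On the convergence of Newton's method*, Trudy Mat. Inst. Steklov., **28** (1949), 145–147.

[11] B. Polyak, A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw., **35** (2020), 1272–1303.

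[12] L.B. Rall, *Quadratic equations in Banach spaces*, Rend. Circ. Mat. Palermo, **10** (1961), 314–332.

[13] J. Schauder, *Der Fixpunktsatz in Funktionalräumen*, Studia Math., **2** (1930), 171–180.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] *Accelerated second-order methods for monotone equations under higher-order smoothness*, arXiv:2612.10213, 2026.
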